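\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\RHC}{\mathrm{RHC}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Stability and Convergence Estimates for Unconstrained
Model Predictive Control with a Linear Plant Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the estimates of Veldman and Zuazua for unconstrained
continuous-time Model Predictive Control (MPC). The cost is quadratic, the plant
model is linear, stabilizable, and detectable, and the modeling error is
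Lipschitz (with a small constant in the convergence result). The proof does not
use the Riccati differential equation. Instead, the difference between the
finite-horizon optimal control and the infinite-horizon feedback is applied to
the stabilized model starting from rest, which bounds this difference in a few
lines. Stability and convergence, for exact and inexact models, then follow from
one comparison inequality. All the original estimates are recovered, with one
necessary correction: for an inexact model and times $t<1$, one term in the
bound on the control error needs a factor $1/t$. A scalar example shows that the
bound is false without it.
\end{abstract}

\noindent\textbf{Key words.} Model Predictive Control, Receding Horizon Control,
linear-quadratic regulator, detectability, stability

\smallskip
\noindent\textbf{MSC codes.} 49N10, 93B45, 93D15

\section{Introduction}

In Model Predictive Control (MPC), an optimal control problem is solved over a
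prediction horizon $T$, its solution is applied during a control horizon
$\tau\le T$, and the computation is restarted from a new measurement; see the
survey \cite{mayne}. The basic theoretical task is to determine which $T$ and
$\tau$ give a stable and nearly optimal closed loop. For schemes without
terminal constraints, answers were given by Gr\"une \cite{grune} in discrete
time and by Reble and Allg\"ower \cite{reble} in continuous time.

Veldman and Zuazua \cite{VZ} studied a disturbed nonlinear plant controlled with
a linear model and a quadratic cost. Their estimates separate the roles of the
two horizons. Truncating the cost causes an error of order
$e^{-2\mu_\infty(T-\tau)}$, where $\mu_\infty$ is the decay rate of the
infinite-horizon closed loop, and sampling causes an error of order $\tau$. The
proof rests on the exponential convergence of the solution of the Riccati
Differential Equation (RDE) to that of the Algebraic Riccati Equation (ARE). To
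obtain it, the RDE is solved explicitly in terms of a controllability Gramian,
and a matrix inverse in the resulting formula is justified with a second,
negative definite, solution of the ARE. Four stability and convergence theorems
are then proved one after the other.

Several other routes to the first step are known. Explicit representations of
the Riccati flow are used in \cite{callier,bishop}, and estimates for the
optimality system in \cite{porretta}. The stochastic version of the theory
\cite{LMZ}, on which \cite{qiu} builds, assumes a positive definite state
weight. For a general terminal cost, it first proves convergence of the RDE and
then obtains the rate near the limit. Closest to the present argument is the
work of Breiten and Pfeiffer \cite[Section 2]{BP}, set in a more general
parabolic framework. They decouple the optimality system with the ARE, treat the
mismatch in the terminal cost as a perturbation, and use a detectability
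inequality. They reach exponential decay through successive estimates in
unweighted, negatively weighted, and mixed weighted spaces.

This paper simplifies both parts of the proof in \cite{VZ}. First, the analysis
of the RDE is replaced by one observation: the optimal deviation from the
infinite-horizon feedback can also be applied from the initial state zero, and
the resulting cost is known exactly. No controllability Gramian, second ARE
solution, limit argument, or weighted space is needed. Second, the four theorems
are obtained from a single comparison inequality. For an inexact model, the
control estimate in \cite{VZ} turns out to be false for small times. It is
proved here as stated for $t\ge1$, and with a correction of optimal order for
$t<1$.

The remaining ingredients are not new. Completion of squares is classical
\cite{willems}. The detectability inequality is of the kind used in
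\cite{porretta} and \cite[Lemma 2.7]{BP}. Treating sampling as a perturbation of
a continuous feedback is standard, see, e.g., \cite{nesic}. The Gr\"onwall bound
for the prediction error on one sampling interval, and its integration in time,
follow \cite{VZ}.

Section \ref{sec:main} describes the setting and states the results, which are
proved in Section \ref{sec:proofs}. Two scalar examples in Section
\ref{sec:examples} address sharpness, and Section \ref{sec:conc} closes with
some comments.

\section{Main ideas and results}\label{sec:main}

\subsection{Model predictive control}

The plant is
\begin{equation}\label{eq:plant}
\dot y=f(y,u)+w,\qquad y(0)=y_0,\qquad f(y,u)=Ay+Bu+g(y,u),
\end{equation}
with state $y(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^m$, and a locally
bounded measurable disturbance $w$. The modeling error $g$ satisfies $g(0,0)=0$
and, for some $L\ge0$ and all arguments,
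\begin{equation}\label{eq:lip}
|g(y,u)-g(y',u')|\le L\,(|y-y'|+|u-u'|).
\end{equation}
The controller knows only the model $\dot x=Ax+Bu$. Fix a matrix
$C\in\mathbb R^{\ell\times n}$ and symmetric matrices $R\succ0$ and
$E\succcurlyeq0$, and write $|u|_R^2=u^\top Ru$. The cost of a model trajectory
with $x(0)=x_1$ is
\begin{equation}\label{eq:JT}
J_T(u;x_1)=\frac12\,x(T)^\top Ex(T)+\frac12\int_0^T\big(|Cx|^2+|u|_R^2\big)\dd t .
\end{equation}
This functional is continuous and strongly convex on $L^2(0,T;\mathbb R^m)$. It
therefore has a unique minimizer $u_T^*(\cdot\,;x_1)$, whose state is denoted by
$x_T^*(\cdot\,;x_1)$. For $0<\tau\le T$, the MPC trajectory $y_\MPC$ is the
solution of \eqref{eq:plant} with the control
\begin{equation}\label{eq:mpc}
u_\MPC(t)=u_T^*\big(t-k\tau;\,y_\MPC(k\tau)\big),\qquad
k\tau<t\le(k+1)\tau,\quad k=0,1,2,\dots
\end{equation}
At $t=0$ the formula with $k=0$ is used. As in \cite{VZ}, the case $L=0$,
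$w\equiv0$ is called Receding Horizon Control (RHC), and its state and control
are written $y_\RHC$ and $u_\RHC$.

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,C)$ is detectable. The latter means that $A-HC$
is Hurwitz for some matrix $H$.
\end{assumption}

This covers the controllable and observable case proved in \cite{VZ}, as well as
the extension mentioned there in a remark.

\subsection{Main idea}

The only result on Riccati equations that is needed is the classical existence
theorem \cite{kucera}: under Assumption \ref{ass}, the ARE
\begin{equation}\label{eq:ARE}
A^\top P_\infty+P_\infty A-P_\infty BR^{-1}B^\top P_\infty+C^\top C=0
\end{equation}
has a unique symmetric solution $P_\infty\succcurlyeq0$, and $A_\infty:=A-BF$ is
Hurwitz for $F:=R^{-1}B^\top P_\infty$. Fix any $M_\infty\ge1$ and
$\mu_\infty>0$ with
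\begin{equation}\label{eq:growth}
\|e^{A_\infty t}\|\le M_\infty e^{-\mu_\infty t},\qquad t\ge0 .
\end{equation}
The optimal pair for the cost
$J_\infty(u)=\frac12\int_0^\infty(|Cx|^2+|u|_R^2)\dd t$ with $x(0)=y_0$ is
$x_\infty^*(t)=e^{A_\infty t}y_0$, $u_\infty^*=-Fx_\infty^*$.

By \eqref{eq:ARE}, every trajectory of the model satisfies
\begin{equation}\label{eq:square}
|Cx|^2+|u|_R^2+\frac{\mathrm d}{\mathrm dt}\big(x^\top P_\infty x\big)=|u+Fx|_R^2 .
\end{equation}
This suggests working with the \emph{defect} $u+Fx$, the amount by which a
control differs from the infinite-horizon feedback. For an optimal control, the
defect is small far from the final time.

\begin{lemma}\label{lem:defect}
The control $u_T^*$ is continuous, and there is a constant $K_0\ge0$,
independent of $T$ and $x_1$, such that
\begin{equation}\label{eq:defect}
|u_T^*(t)+Fx_T^*(t)|\le K_0e^{-2\mu_\infty(T-t)}|x_T^*(t)|,\qquad 0\le t\le T .
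\end{equation}
\end{lemma}

The factor $2$ in the exponent has a simple origin. The initial state is damped
once by $e^{A_\infty T}$ on its way to the terminal cost, and the response of the
terminal cost is damped once more on its way back. Given the lemma, MPC is the
feedback $-Fy$ plus an input error. Comparing it with the zero solution of that
feedback loop gives stability, and comparing it with the solution starting at
$y_0$ gives convergence.

\subsection{Main results}

Set
\begin{equation}\label{eq:K12}
K_1=M_\infty\|B\|K_0,\qquad K_2=M_\infty(1+\|F\|+K_0).
\end{equation}
The letter $K$ denotes constants that depend only on $A$, $B$, $C$, $R$, $E$,
$M_\infty$, and $\mu_\infty$. In particular, they do not depend on $t$, $y_0$,
$T$, $\tau$, $L$, or $w$. The four theorems carry the same names as in
\cite{VZ}.

\subsubsection{Results for RHC}

Let $\mu_{T-\tau}=\mu_\infty-K_1e^{-2\mu_\infty(T-\tau)}$.

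\begin{theorem}[Stability of RHC]\label{thm:RHCstab}
For $L=0$, $w\equiv0$, and all $t\ge0$,
\[
|y_\RHC(t)|\le M_\infty e^{-\mu_{T-\tau}t}|y_0| .
\]
\end{theorem}

\begin{theorem}[Convergence of RHC]\label{thm:RHCconv}
There is a constant $K$ such that, for $L=0$, $w\equiv0$, and all $t\ge0$,
\begin{equation}\label{eq:RHCconv}
|y_\RHC(t)-x_\infty^*(t)|+|u_\RHC(t)-u_\infty^*(t)|
\le Ke^{-2\mu_\infty(T-\tau)}(1+t)e^{-\mu_{T-\tau}t}|y_0| .
\end{equation}
If moreover $\mu_{T-\tau}>0$, then
\begin{equation}\label{eq:RHCcost}
J_\infty(u_\RHC)-J_\infty(u_\infty^*)
\le K\,\frac{e^{-4\mu_\infty(T-\tau)}}{\mu_{T-\tau}}\,|y_0|^2 .
\end{equation}
\end{theorem}

The cost estimate in \cite{VZ} has $\mu_{T-\tau}^3$ in the denominator. It
follows from \eqref{eq:RHCcost} because $\mu_{T-\tau}\le\mu_\infty$.

\subsubsection{Results for MPC}

\begin{theorem}[Stability of MPC]\label{thm:MPCstab}
There is a constant $K$ such that, with
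\[
\mu_{L,T,\tau}=\mu_\infty-K_1e^{-2\mu_\infty(T-\tau)}-K_2L-KL(L+1)\tau e^{K(L+1)\tau},
\]
one has for all $t\ge0$
\[
|y_\MPC(t)|\le M_\infty e^{-\mu_{L,T,\tau}t}|y_0|
+\frac{1-e^{-\mu_{L,T,\tau}t}}{\mu_{L,T,\tau}}\,
K\big(1+(L+1)\tau e^{K(L+1)\tau}\big)|w|_{L^\infty(0,t)} .
\]
The quotient is read as $t$ when $\mu_{L,T,\tau}=0$.
\end{theorem}

If $K_2L<\mu_\infty$, the rate $\mu_{L,T,\tau}$ is positive once $T-\tau$ is
large and $\tau$ is small. The limit of MPC in this regime is the plant under
the infinite-horizon feedback:
\begin{equation}\label{eq:zinf}
\dot z_\infty=f(z_\infty,v_\infty)+w,\qquad v_\infty=-Fz_\infty,\qquad z_\infty(0)=y_0 .
\end{equation}

\begin{theorem}[Convergence of MPC]\label{thm:MPCconv}
There is a constant $K$ such that, if $K_2L<\mu_\infty$, then for all $t>0$
\begin{multline}\label{eq:MPCconv}
|y_\MPC(t)-z_\infty(t)|+|u_\MPC(t)-v_\infty(t)|\\
\le Ke^{-2\mu_\infty(T-\tau)}
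\Big(\frac{L+1}{\mu_\infty-K_2L}\,|y_\MPC|_{L^1(0,t)}+|y_\MPC(t)|\Big)\\
+K\tau e^{K(L+1)\tau}\frac{L+1}{\mu_\infty-K_2L}
\Big(\sigma(t)\,L\,|y_\MPC|_{L^1(0,t)}+|w|_{L^\infty(0,t)}\Big),
\end{multline}
where $\sigma(t)=\max\{1,1/t\}$. The state error alone satisfies this bound with
$\sigma\equiv1$ for all $t\ge0$.
\end{theorem}

\begin{remark}\label{rem:correction}
In \cite{VZ}, \eqref{eq:MPCconv} is stated with $\sigma\equiv1$. Theorem
\ref{thm:MPCconv} differs from that statement only for the control error, and
only when $L>0$ and $t<1$. Subsection \ref{ssec:counter} shows that the version
with $\sigma\equiv1$ is false, and that $\sigma(t)$ must grow at least like
$1/t$ as $t\to0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Lemma \ref{lem:defect} and the comparison inequality are proved first. The four
theorems are then deduced in order.

\subsection{The defect of the optimal control (Lemma \ref{lem:defect})}
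\label{ssec:defect}

A model trajectory starting from $x(0)=0$ solves $\dot x=(A-HC)x+HCx+Bu$.
Variation of constants, the Cauchy--Schwarz inequality, and $E\succcurlyeq0$
give
\begin{equation}\label{eq:detect}
|x(T)|^2\le2\kappa\,J_T(u;0),\qquad
\kappa:=\int_0^\infty\big\|e^{(A-HC)s}\,[\,H,\ BR^{-1/2}\,]\big\|^2\dd s<\infty .
\end{equation}

Now let $x(0)=x_1$ be arbitrary and take the defect $v=u+Fx$ as the control
variable. Every $v\in L^2(0,T;\mathbb R^m)$ arises from exactly one $u$, found
by solving $\dot x=A_\infty x+Bv$ and setting $u=v-Fx$. The final state is
$x(T)=a+b$, where
\[
a=e^{A_\infty T}x_1,\qquad b=\int_0^Te^{A_\infty(T-s)}Bv(s)\dd s .
\]
With $D=E-P_\infty$, integration of \eqref{eq:square} gives
\begin{equation}\label{eq:Jv}
2J_T=x_1^\top P_\infty x_1+\int_0^T|v|_R^2\dd s+(a+b)^\top D(a+b).
\end{equation}
Let $v$ be optimal. The derivative of \eqref{eq:Jv} with respect to $v$ then
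vanishes, that is,
\begin{equation}\label{eq:EL}
Rv(s)=-B^\top e^{A_\infty^\top(T-s)}D(a+b).
\end{equation}
In particular, $v$ and $u_T^*$ are continuous. Multiplying \eqref{eq:EL} by
$v(s)^\top$ and integrating yields
\begin{equation}\label{eq:energy}
\int_0^T|v|_R^2\dd s=-b^\top D(a+b).
\end{equation}

\emph{Apply the same $v$ from the initial state zero.} The final state is then
$b$. By \eqref{eq:Jv} and \eqref{eq:energy}, twice the cost of this trajectory
is $\int_0^T|v|_R^2\dd s+b^\top Db=-b^\top Da$. So \eqref{eq:detect} reads
$|b|^2\le-\kappa\,b^\top Da$, and hence
\begin{equation}\label{eq:ba}
|b|\le\kappa\|D\|\,|a| .
\end{equation}
Insert this in \eqref{eq:EL} at $s=0$ and use \eqref{eq:growth} twice. The
result is \eqref{eq:defect} for $t=0$, with
\begin{equation}\label{eq:K0}
K_0=M_\infty^2\,\|R^{-1}B^\top\|\,\|D\|\,(1+\kappa\|D\|).
\end{equation}
For $0<t<T$, the restriction of $u_T^*$ to $[t,T]$ is optimal for the horizon
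$T-t$ and the initial state $x_T^*(t)$, so the case just proved applies to it.
The case $t=T$ follows by continuity. \qed

\subsection{A comparison inequality}

From now on, write $y=y_\MPC$, $u=u_\MPC$, and
\[
d=u+Fy,\qquad \delta=e^{-2\mu_\infty(T-\tau)}\le1,\qquad I_t=[\max\{0,t-\tau\},\,t].
\]
The symbol $\Gamma$ stands for a factor of the form $Ke^{K(L+1)\tau}$. Both $K$
and $\Gamma$ may increase from one occurrence to the next. Put
\[
\av{h}_\nu(t)=\int_0^te^{-\nu(t-s)}|h(s)|\dd s,\qquad \av h=\av h_{\mu_\infty}.
\]
In this notation, Gr\"onwall's lemma states that for continuous $\phi$, locally
integrable $h$, and constants $c,\alpha\ge0$,
\begin{equation}\label{eq:gronwall}
|\phi|\le ce^{-\mu_\infty t}+\alpha\av\phi+\av h\ \text{ on }[0,\infty)
\quad\Longrightarrow\quad
|\phi|\le ce^{-(\mu_\infty-\alpha)t}+\av h_{\mu_\infty-\alpha}.
\end{equation}
(The first majorant $\psi$ satisfies $\psi(0)=c$ and
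$\dot\psi\le-(\mu_\infty-\alpha)\psi+|h|$.)

On the $k$th sampling interval, let $x(t)=x_T^*(t-k\tau;y(k\tau))$ be the
predicted state and let $\varepsilon=y-x$. Lemma \ref{lem:defect} gives
$|u+Fx|\le K_0\delta|x|$. Consequently,
\[
|d|\le K_0\delta|y|+K|\varepsilon|,\qquad |u|\le K(|y|+|\varepsilon|).
\]
Since $\dot\varepsilon=A\varepsilon+g(y,u)+w$, it follows that
$|\dot\varepsilon|\le K(L+1)|\varepsilon|+KL|y|+|w|$. As $\varepsilon(k\tau)=0$,
Gr\"onwall's lemma gives
$|\varepsilon(t)|\le\Gamma\int_{k\tau}^t(L|y|+|w|)\dd s$. Thus, for all $t\ge0$,
\begin{equation}\label{eq:d}
|d(t)|\le K_0\delta|y(t)|+\Gamma\int_{I_t}\big(L|y|+|w|\big)\dd s .
\end{equation}
Apply $\av\cdot$ and exchange the order of integration. Because
$\int_r^{r+\tau}e^{-\mu_\infty(t-s)}\dd s\le\tau e^{\mu_\infty\tau}e^{-\mu_\infty(t-r)}$,
this gives
\begin{equation}\label{eq:dav}
\av d\le K_0\delta\av y+\tau\Gamma\big(L\av y+\av w\big).
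\end{equation}

Let $z$ be any solution of $\dot z=f(z,-Fz)+\tilde w$, with $\tilde w$ locally
bounded and measurable. Then
\begin{align}
u+Fz&=d-F(y-z),\label{eq:controls}\\
\tfrac{\mathrm d}{\mathrm dt}(y-z)&=A_\infty(y-z)+Bd+g(y,u)-g(z,-Fz)+w-\tilde w.\notag
\end{align}
By \eqref{eq:lip} and \eqref{eq:controls}, the terms after $A_\infty(y-z)$ have
total norm at most
\[
(1+\|F\|)L\,|y-z|+(\|B\|+L)|d|+|w-\tilde w| .
\]
Variation of constants, \eqref{eq:growth}, and \eqref{eq:dav} now give the
comparison inequality
\begin{multline}\label{eq:comparison}
|y-z|\le M_\infty e^{-\mu_\infty t}|y_0-z(0)|+M_\infty(1+\|F\|)L\av{y-z}
+M_\infty\av{w-\tilde w}\\
+\big((K_1+M_\infty K_0L)\delta+L\rho\big)\av y+\rho\av w,
\end{multline}
where $\rho=K(L+1)\tau e^{K(L+1)\tau}$ for a fixed, sufficiently large
$K\ge M_\infty$.

\subsection{Stability of RHC (Theorem \ref{thm:RHCstab})}

For $L=0$, $w=\tilde w=0$, and $z=0$, inequality \eqref{eq:comparison} is
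$|y|\le M_\infty e^{-\mu_\infty t}|y_0|+K_1\delta\av y$. Apply
\eqref{eq:gronwall}. \qed

\subsection{Convergence of RHC (Theorem \ref{thm:RHCconv})}

Take $z=x_\infty^*$ instead. By \eqref{eq:comparison}, Theorem
\ref{thm:RHCstab}, and $\mu_{T-\tau}\le\mu_\infty$,
\[
|y-x_\infty^*|\le K_1\delta\av y\le K_1M_\infty\,\delta\,t\,e^{-\mu_{T-\tau}t}|y_0| .
\]
By \eqref{eq:d}, $|d|\le K_0M_\infty\delta e^{-\mu_{T-\tau}t}|y_0|$. Together
with \eqref{eq:controls}, these bounds prove \eqref{eq:RHCconv}. If
$\mu_{T-\tau}>0$, both $y$ and $x_\infty^*$ tend to zero. Integrating
\eqref{eq:square} along each of them and subtracting gives
\[
J_\infty(u)-J_\infty(u_\infty^*)=\frac12\int_0^\infty|d|_R^2\dd t
\le\frac{\|R\|K_0^2M_\infty^2\,\delta^2}{4\mu_{T-\tau}}\,|y_0|^2,
\]
which is \eqref{eq:RHCcost}. \qed

\subsection{Stability of MPC (Theorem \ref{thm:MPCstab})}

Since $f(0,0)=0$, one may take $z=0$ and $\tilde w=0$ in
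\eqref{eq:comparison}. With $\delta\le1$ and \eqref{eq:K12},
\[
|y|\le M_\infty e^{-\mu_\infty t}|y_0|+(K_1\delta+K_2L+L\rho)\av y+(M_\infty+\rho)\av w .
\]
By \eqref{eq:gronwall},
$|y|\le M_\infty e^{-\mu_{L,T,\tau}t}|y_0|+(M_\infty+\rho)\av w_{\mu_{L,T,\tau}}$.
It remains to bound $|w|$ by $|w|_{L^\infty(0,t)}$ in the last integral. \qed

\subsection{Convergence of MPC (Theorem \ref{thm:MPCconv})}

Write $\lambda=\mu_\infty-K_2L\in(0,\mu_\infty]$, $Y=|y|_{L^1(0,t)}$, and
$W=|w|_{L^\infty(0,t)}$. Take $z=z_\infty$ and $\tilde w=w$ in
\eqref{eq:comparison}. The coefficient of $\av{y-z}$ is at most $K_2L$, so
\eqref{eq:gronwall} gives
\begin{equation}\label{eq:fading}
|y-z_\infty|\le\big(K(L+1)\delta+L\rho\big)\av y_\lambda+\rho\av w_\lambda .
\end{equation}
Since $\av y_\lambda\le Y\le\mu_\infty Y/\lambda$ and
$\av w_\lambda\le W/\lambda$, this is the claim for the state.

By \eqref{eq:controls}, the claim for the control reduces to a bound for $d(t)$.
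By \eqref{eq:d}, this requires a bound for $y$ on $I_t$. As $K_2\ge1$, one has
$L<\mu_\infty$, so $L$ can be absorbed into constants. Hence
$|\dot y|\le K(|y|+|d|)+|w|$, and \eqref{eq:dav} gives
$\av{\dot y}\le\Gamma(Y+W)$. Every absolutely continuous function $\phi$ on
$[0,t]$ satisfies $\max|\phi|\le t^{-1}\int_0^t|\phi|+\int_0^t|\dot\phi|$. For
$\phi(s)=e^{-\mu_\infty(t-s)}y(s)$, this yields
\[
e^{-\mu_\infty\tau}\max_{I_t}|y|\le(t^{-1}+\mu_\infty)\av y+\av{\dot y}
\le\Gamma\big(\sigma(t)Y+W\big).
\]
Therefore \eqref{eq:d} gives
$|d(t)|\le K_0\delta|y(t)|+\tau\Gamma(\sigma(t)LY+W)$. Because
$1\le\mu_\infty(L+1)/\lambda$, this completes the proof of \eqref{eq:MPCconv}.
\qed

\section{Examples}\label{sec:examples}

Both examples are scalar, with $A=0$ and $B=C=R=1$. The model is controllable
and observable, $P_\infty=F=1$, and one can take $M_\infty=\mu_\infty=1$.

\subsection{Example 1}

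Let $E=0$. The choice $H=1$ gives $\kappa=1$, so \eqref{eq:K0} gives $K_0=2$.
The optimal control is $u_T^*(t)=-\tanh(T-t)\,x_T^*(t)$, and therefore
\[
|u_T^*(t)+Fx_T^*(t)|=\frac{2e^{-2(T-t)}}{1+e^{-2(T-t)}}\,|x_T^*(t)| .
\]
Here both the exponent in Lemma \ref{lem:defect} and the constant \eqref{eq:K0}
are optimal.

\subsection{Example 2}\label{ssec:counter}

This example justifies Remark \ref{rem:correction}. Let $E=1$. Then $D=0$, so
$u_T^*(t;x_1)=-e^{-t}x_1$ for every $T$. Suppose that \eqref{eq:MPCconv} holds
for some constants $K$ and $K_2$ and some function $\sigma\ge1$. Fix
$L\in(0,1]$ with $K_2L<1$, and let
\[
f(y,u)=(1+L)u,\qquad w\equiv0,\qquad y_0=1 .
\]
On $[0,\tau]$,
\[
u_\MPC(t)=-e^{-t},\qquad y_\MPC(t)=1-(1+L)(1-e^{-t}),\qquad v_\infty(t)=-e^{-(1+L)t}.
\]
In particular, $|y_\MPC(t)|\le1$ and $|y_\MPC|_{L^1(0,t)}\le t$ on this
interval. Choose $\tau=2t$ and let $T\to\infty$ in \eqref{eq:MPCconv}. For
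$0<t\le1$, this gives
\[
e^{-t}\big(1-e^{-Lt}\big)\le K'\sigma(t)\,t^2
\]
with $K'$ independent of $t$. The left side is $Lt+O(t^2)$, so
$\liminf_{t\to0}t\,\sigma(t)>0$. In particular, $\sigma\equiv1$ is impossible.

The discrepancy arises in the last step of the convergence proof in \cite{VZ}.
The prediction error is bounded there by the integral of $L|y_\MPC|$ since the
last measurement, and for small $t$ this integral is not of order
$\tau L|y_\MPC|_{L^1(0,t)}$.

\section{Conclusions and discussions}\label{sec:conc}

The four continuous-time theorems of \cite{VZ}, corrected as in Remark
\ref{rem:correction}, follow from the stabilizing solution of the ARE, a
completion of squares, and the Cauchy--Schwarz and Gr\"onwall inequalities. A
few further comments are in order.

\begin{enumerate}
\item \textbf{Convergence of the RDE.} The Riccati lemma of \cite{VZ} was not
used, but it is a by-product. Let $\mathcal P(T)$ be the symmetric matrix with
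$x_1^\top\mathcal P(T)x_1=2\min_uJ_T(u;x_1)$, which is the solution of the
time-reversed RDE with $\mathcal P(0)=E$. By \eqref{eq:Jv} and
\eqref{eq:energy}, $x_1^\top(\mathcal P(T)-P_\infty)x_1=a^\top D(a+b)$. Hence
\eqref{eq:ba} gives
\[
\|\mathcal P(T)-P_\infty\|\le
M_\infty^2\|E-P_\infty\|\big(1+\kappa\|E-P_\infty\|\big)e^{-2\mu_\infty T}.
\]
As in \cite{VZ}, this constant, $K_0$, and $K_1$ vanish when $E=P_\infty$.

\item \textbf{Persistent disturbances.} When $w$ does not decay,
$|y_\MPC|_{L^1(0,t)}$ can grow linearly, and \eqref{eq:MPCconv} deteriorates
with time. Estimate \eqref{eq:fading} does not. If $\mu_{L,T,\tau}>0$ and $w$ is
bounded, then $y_\MPC$ is bounded, and
$\av y_\lambda\le|y|_{L^\infty(0,\infty)}/\lambda$ gives a bound on the state
error that is uniform in time.

\item \textbf{Local version.} Suppose that \eqref{eq:lip} holds only when the
state and the control lie in closed balls around the origin. Composing $g$ with
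the projections onto these balls gives a function that satisfies \eqref{eq:lip}
globally with the same $L$. If $\mu_{L,T,\tau}>0$, then Theorem
\ref{thm:MPCstab}, \eqref{eq:d}, and \eqref{eq:fading} bound $y_\MPC$, $u_\MPC$,
$z_\infty$, and $v_\infty$ for the modified plant by a multiple of
$|y_0|+|w|_{L^\infty(0,\infty)}$. For small data the projections are thus never
active, and the theorems hold for the original plant.

\item \textbf{Scope.} The argument relies on a linear prediction model and on
the absence of constraints. The discrete-time analogues in the appendix of
\cite{VZ} are not treated here.
\end{enumerate}

\end{document}
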